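# Approximation of Min-Bisection within $O(\log^{2/3} n)$ in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MIN-BISECTION: divide the nodes of a graph with non-negative edge weights into two sets of exactly equal size so that the crossing weight is minimum. We give a randomized $O(\log^{2/3}n)$-approximation algorithm that runs in time $\exp((\log n)^{O(1)})$. The same guarantee holds for cuts of any prescribed size. The best previous ratio was Räcke's $O(\log n)$, which is attained in polynomial time. To our knowledge, no smaller order was known even in quasi-polynomial time. The algorithm finds small sparse sets by intersecting independent copies of a semidefinite solution. It then enforces the exact size by an argument from additive combinatorics, losing only a constant factor.

**Key words:** Min-bisection; Small-set expansion; Approximation algorithm; Semidefinite programming

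## 1. Introduction

Let $G=(V,E)$ have $n$ nodes and weights $w_e\ge0$, and let $\delta(S)$ be the weight of the edges leaving $S\subset V$. We consider

$$\text{(GBP)}\qquad w_*:=\min\{\delta(S):|S|=k\}.$$

MIN-BISECTION is the case $k=n/2$.

Ye and Zhang (2003) approximated the complement of MIN-BISECTION, in which the non-crossing weight is maximized. They round a semidefinite programming (SDP) relaxation and restore the balance by moving nodes. Moving nodes can cost far more than $w_*$, so this gives no guarantee for (GBP). As they point out, the algorithm of Leighton and Rao (1999) is not a true approximation either, because it relaxes the balance. The same holds for the $O(\sqrt{\log n})$ algorithm of Arora et al. (2009).

Feige and Krauthgamer (2002) obtained the first polylogarithmic true approximation, and Räcke (2008) improved the ratio to $O(\log n)$. That is still the ratio quoted by Anand et al. (2026). For general $k$, even relaxing the size by a constant factor was not known to help. For that version, Bansal et al. (2014) obtain $O(\sqrt{\log n\log(n/k)})$. For the related small-set expansion problem, Anand et al. (2024) obtain a ratio logarithmic in the number of cut edges. Both are $\Theta(\log n)$ in the worst case.

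Our main result, Theorem 2, is a true $O(\log^{2/3}n)$-approximation of (GBP) for every $k$. Its running time is quasi-polynomial, meaning $\exp((\log n)^{O(1)})$. We do not obtain polynomial time, nor the ratio $O(\sqrt{\log n})$.

Sections 2 and 3 treat small-set expansion. Section 4 breaks the graph into pieces, each containing a small fraction of the optimal cut. Section 5 finds, in each piece, a few cheap sets whose *average* size is exactly right. Section 6 selects one set per piece so that the errors cancel.

Several ideas are borrowed. The diffusion argument is modeled on Arora et al. (2015); see also Kwok and Lau (2012). Their guarantees have Cheeger's square-root loss, which we avoid. Adapting a relaxation to its current solution goes back to Carr et al. (2000). Labeling deleted edges follows Feige and Krauthgamer (2002), and the local improvement in Lemma 3 resembles that of Bansal et al. (2014). Lemma 6 is a Bogolyubov-type argument (Tao and Vu, 2006). The counting in Lemma 8 is related to Eisenbrand and Shmonin (2006).

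**Conventions.** Throughout, $n$ is the size of the original graph and is large, and "polylog" means $(\log n)^{O(1)}$. We write $\delta_A(S)$ for the weight of the cut induced by $S$ in $G[A]$. To *guess* is to try all possibilities. Randomized subroutines are repeated until failure is negligible. As usual, we treat convex programs as solved exactly; quasi-polynomially many bits suffice.

All edge weights and input node measures will be polynomially bounded integers. To arrange this, guess the largest weight $\omega$ in an optimal cut, cap the weights at $n^3\omega$, and round them up to multiples of $\omega/n^2$. The optimum at most doubles, and a polylog-approximate cut contains no capped edge. The case $w_*=0$ is covered by (F1) below.

We use three known results.

**(F1)** (Räcke, 2008; Williamson and Shmoys, 2011, Sections 15.2–15.3.) Given a tree $\mathcal T$ on $V$, let the capacity of a tree edge be the weight of the cut it defines in $G$. Let $\mathcal T(S)\ge\delta(S)$ be the capacity of the tree edges leaving $S$. In polynomial time one can compute a list of trees such that every $S$ has $\mathcal T(S)\le L\delta(S)$ for one of them, where $L=O(\log n)$.

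**(F2)** (Bartal, 1996.) For a pseudometric $d$ on $n$ points and $\Delta>0$, one can efficiently sample a partition into sets of diameter at most $\Delta$ that separates $u,v$ with probability $O(\log n)\,d(u,v)/\Delta$.

An *$(\alpha,M)$-oracle* receives a graph, node measures $y,\pi$, and $m>0$. If some $D$ has $y(D)>0$ and $\pi(D)\le m$, it returns $A$ with $y(A)>0$, $\pi(A)\le Mm$, and $\delta(A)/y(A)\le\alpha\,\delta(D)/y(D)$ for every such $D$.

**(F3)** (Bansal et al., 2014, Theorem 2.1.) For $m\le\pi(V)/2$ there is a randomized polynomial-time $\big(O(\sqrt{\log n\log(\pi(V)/m)}),\,3/2\big)$-oracle.

## 2. SDP relaxation and approximation of small-set expansion

Fix an integer $2\le j\le\log n$. We construct an $(O(j),n^{O(1/j)})$-oracle. For an optimal $D$, guess $Y=y(D)$, $c=\delta(D)$ and $m_0=\pi(D)$. If $c=0$, a connected component solves the problem. So assume $c\ge1$.

The relaxation depends on a family $\mathcal P$ of disjoint node sets, called *clusters*. Let $b(v)$ be the weight of the edges at $v$ that leave its cluster. The *signature* of $x\in\{0,1\}^V$ at a cluster $C$ is

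$$\big(|x\cap C|,\ y(x\cap C),\ \pi(x\cap C),\ b(x\cap C),\ \delta_C(x)\big).$$

Each entry ranges between zero and the corresponding total for $C$, so there are polynomially many values. Introduce a Boolean variable for each cluster and each value, and impose the following equations:

- exactly one signature variable of each cluster equals one;
- a signature variable times the difference between any of its entries and the corresponding polynomial in $x$ equals zero;
- $y(x)=Y$, $\pi(x)=m_0$ and $\delta(x)=c$.

The relaxation (SDP$_{\mathcal P}$) asks for a linear functional $\tilde{\mathrm E}$ on polynomials of degree at most a sufficiently large polylog (Lasserre, 2001). It must satisfy $\tilde{\mathrm E}1=1$, be non-negative on squares, and vanish on multiples of these equations and of the Boolean equations. Evaluation at $D$ is feasible.

The functional gives a true distribution on any constant number of node variables and signatures. Put $g(v)=\tilde{\mathrm E}x_v$ and $d(u,v)=\tilde{\mathrm E}(x_u-x_v)^2$. Then $d$ is a pseudometric and $|g(u)-g(v)|\le d(u,v)$. Write $\operatorname{vol}(W)=\sum_{e\subset W}w_ed(e)$. Set

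$$\Delta=\frac1{j^2\log n},\qquad K=C_1\frac{\log n}{\Delta},\qquad\lambda=C_1\frac{jc}{Y},$$

where $C_1$ is a large constant.

**LEMMA 1.** *In quasi-polynomial time we can find a set $W$ with $y(W)>0$, a partition $\mathcal P$ of $W$, a solution of (SDP$_{\mathcal P}$), and $r\ge n^{-O(1)}$ such that*

$$r\le g(v)\le(1+1/j)r\ \text{ on }W,\qquad d(u,v)\le\Delta r\ \text{ within clusters},\tag{1}$$

$$\delta(W)+\frac jr\operatorname{vol}(W)\le\lambda y(W),\qquad b(W)\le K\lambda y(W).\tag{2}$$

*Proof.* Start with a solution for any family of clusters. Divide the nodes with $g>0$ into shells, using the thresholds $(1+1/(2j))^{i+\xi}$ with $\xi$ uniform in $[0,1)$. Let $r_W$ be the lower threshold of a shell $W$.

An edge $uv$ with $g(u)\le g(v)$ leaves the shell of $v$ with probability $O(j)d(u,v)/g(v)$. Hence the expectation of $\sum_W(r_W\delta(W)+j\operatorname{vol}(W))$ is $O(jc)$. Also $\sum_Wr_Wy(W)\ge4Y/5$, and shells with $r_W<1/(2y(V))$ contribute at most $1/2\le Y/2$ to this sum. So some other shell satisfies the first inequality of (2). Partition it by (F2), with diameter $\Delta r_W/2$. Taking $r$ slightly below $r_W$, all the required inequalities hold with room for errors $n^{-O(1)}$ in $g$ and $d$.

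The current solution need not extend to the new $\mathcal P$. Let $X=(\tilde{\mathrm E}x_ux_v)$, and let $X'$ be the nearest such matrix arising from (SDP$_{\mathcal P}$). These matrices form a convex set containing $X^*=1_D1_D^T$, so

$$\|X'-X^*\|^2\le\|X-X^*\|^2-\|X-X'\|^2.$$

Repeat the construction from $X'$. After polynomially many rounds, $\|X-X'\|$ is below any prescribed inverse polynomial. The solution giving $X'$ then satisfies (1) and (2). □

Define a positive measure on $W$ by $\nu(v)=y(v)+b(v)/(K\lambda)+y(W)/n$. Then $\nu(W)\le3y(W)$, and the signature determines $\nu(x\cap C)$. We say that $x$ is *dense* at $C$ if it contains at least half of $\nu(C)$ and at least half of $\pi(C)$. It *covers* $v\in C$ if it contains $v$ or is dense at $C$.

The oracle has three steps.

**1. SDP solving.** Apply Lemma 1.

**2. Intersecting.** Take $j$ copies $x^1,\dots,x^j$ of the variables, with the product functional, again written $\tilde{\mathrm E}$. If all copies are dense at $C$, all are *used* there. If exactly one is not dense, it alone is used. In these two cases let $T'\cap C$ be the intersection of $C$ with the used copies. Otherwise no copy is used and $T'\cap C=\emptyset$.

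Call $C$ *active* if some copy is used and every used copy satisfies $\delta_C(x^i)<K\lambda\nu(x^i\cap C)$. Let $T$ be the part of $T'$ in active clusters.

For active $C$, let $\mu_C$ be the $\nu$-measure of the nodes of $C$ covered by all copies. This is a function of the signatures, and it lies between $n^{-O(1)}$ and $n^{O(1)}$. For inactive $C$, put $\mu_C=0$. Let $y_C=y(T\cap C)$, and let $\partial_C$ be the weight of the edges from $T\cap C$ to $V\setminus T$. The definitions give

$$y_C\le\mu_C,\qquad b(T\cap C)\le K\lambda\mu_C,\qquad\partial_C\le(j+1)K\lambda\mu_C.\tag{3}$$

**3. Diffusion and thresholding.** Let $\lambda'=C_2\lambda$, with $C_2\ge1$ as in Lemma 2. For a vector $\psi$ indexed by clusters, write $\psi_v$ for its entry at the cluster of $v$. Define

$$\langle\psi,\psi'\rangle=\sum_C\mu_C\psi_C\psi'_C,\qquad Q(\psi)=200K\sum_{uv\subset T}w_{uv}(\psi_u-\psi_v)^2+\sum_C(\partial_C-\lambda'y_C)\psi_C^2.$$

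Put $N=400K^2+(j+1)K+1$. Let $P$ be the self-adjoint operator on the active clusters given by

$$\langle\psi,P\psi\rangle=\langle\psi,\psi\rangle-\frac{Q(\psi)+\lambda'\langle\psi,\psi\rangle}{N\lambda'}.\tag{4}$$

By (3), $0\preceq P\preceq I$. The entries of $P$ are polynomials of constant degree in each copy.

Let $t=\lceil400N\ln n\rceil$. For each cluster $C$, compute

$$F(v)=\tilde{\mathrm E}\big[1_T(v)\psi_v^2\big],\qquad\psi=P^t1_C,$$

with $F=0$ outside $W$. Among the level sets of these functions that obey the size bound of Theorem 1, return the one minimizing $\delta/y$.

## 3. Analysis of the approximation of small-set expansion

The moment matrix of the product functional is a tensor power, so it is positive semidefinite. Let $J\ge0$ be a function of constantly many node variables and signatures in each copy. Modulo the equations, $J$ is the square of another such function. Thus $\tilde{\mathrm E}[Jp^2]\ge0$ for polynomials $p$ of the degrees used here.

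Each inequality in (3) follows by adding inequalities between such functions and substituting signatures. Therefore (3) and $0\preceq P\preceq I$ remain valid under $\tilde{\mathrm E}$ for polynomial vectors $\psi$, also with an extra factor $1_T(v)$. The same justification applies to the pointwise inequalities below.

**LEMMA 2.** *For a suitable constant $C_2$,*

$$\tilde{\mathrm E}\langle1,1\rangle\ge r^j/2,\qquad\tilde{\mathrm E}Q(1)\le-\frac{\lambda'}{100}\tilde{\mathrm E}\langle1,1\rangle.$$

*Proof.* Call a copy *irregular* at $v\in C$ if exactly one of "it contains $v$" and "it is dense at $C$" holds. Then at least half of $C$, in measure $\nu$ or $\pi$, disagrees with $v$. By (1) and Markov's inequality, this has probability at most $4\Delta r$. Hence a copy covers $v$ with probability at most $(1+2/j)r$. It follows that

$$\tilde{\mathrm E}\langle1,1\rangle\le3e^2r^jy(W).\tag{5}$$

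Let $T_0=W\cap x^1\cap\dots\cap x^j$. If $T_0$ and $T'$ differ at $v$, then all copies cover $v$ and at least two are irregular. This has probability $O(j^2\Delta^2)r^j$.

Let $\Xi=\sum_C\sum_{i\text{ used at }C}\delta_C(x^i)$. When a copy is used, all other copies are dense. So

$$\tilde{\mathrm E}\,\Xi\le e^2jr^{j-1}\operatorname{vol}(W)\le e^2r^j\lambda y(W).$$

By the definition of activity, $\nu(T'\setminus T)\le\Xi/(K\lambda)$. Consequently

$$\tilde{\mathrm E}y(T)\ge\big(1-O(j^2\Delta^2)-e^2/K\big)r^jy(W)\ge r^jy(W)/2.\tag{6}$$

The edges inside clusters contribute at most $\Xi$ to $\delta(T)$. Any other edge cut by $T$ is cut by $T_0$, or has an end where $T_0$ and $T'$ differ, or has an end in $T'\setminus T$. By (2), these three kinds have expected weight at most

$$e^2r^j\lambda y(W),\qquad O(j^2\Delta^2K)r^j\lambda y(W),\qquad\tilde{\mathrm E}\,\Xi.$$

Since $j^2\Delta^2K=C_1$, we can choose $C_2$ so that $\tilde{\mathrm E}\delta(T)\le(\lambda'/2)\tilde{\mathrm E}y(T)$. Now $Q(1)=\delta(T)-\lambda'y(T)$ and $\langle1,1\rangle\ge y(T)$, so (5) and (6) prove the lemma. □

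**THEOREM 1.** *For every integer $2\le j\le\log n$, there is a randomized $(O(j),n^{O(1/j)})$-oracle running in quasi-polynomial time.*

*Proof.* For a vector $\varphi$, put $a_s(\varphi)=\tilde{\mathrm E}\langle\varphi,P^s\varphi\rangle$. Since $0\preceq P\preceq I$, Cauchy–Schwarz shows that this sequence is non-negative, log-convex and non-increasing.

Let $\rho=1-0.99/N$. Lemma 2 gives $a_1(1)\ge\rho a_0(1)$, and hence $a_{2t}(1)\ge\rho^{2t}a_0(1)$. As $1=\sum_C1_C$, the triangle inequality yields a cluster $C$ with

$$a:=a_{2t}(1_C)\ge\rho^{2t}a_0(1)/n^2\ge r^jn^{-O(1)}.$$

Since $a_0(1_C)\le a_0(1)$, log-convexity gives

$$a_{2t+1}(1_C)/a\ge\rho n^{-1/t}\ge1-0.995/N.$$

By (4), the vector $\psi=P^t1_C$ satisfies $\tilde{\mathrm E}Q(\psi)\le-\lambda'a/200$.

On edges inside $T$ that join different clusters, use

$$|\psi_u^2-\psi_v^2|\le200K(\psi_u-\psi_v)^2+\frac{\psi_u^2+\psi_v^2}{400K}.$$

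For either sign, the difference of the two sides is a sum of squares. Together with (3), this gives

$$\sum_{uv}w_{uv}|F(u)-F(v)|\le\tilde{\mathrm E}Q(\psi)+\lambda'\sum_vy(v)F(v)+\frac{\lambda a}{400}\le\lambda'\Big(\sum_vy(v)F(v)-\frac a{400}\Big).$$

Let $\theta=a/(800y(V))$. Replacing $F$ by $(F-\theta)_+$ does not increase the left side, and it decreases $\sum yF$ by at most $a/800$. Integrating over thresholds, we find $\tau\ge\theta$ for which $A=\{F>\tau\}$ satisfies $\delta(A)<\lambda'y(A)$. This is the required ratio.

It remains to bound $\pi(A)$. Let $\kappa_v$ be the probability that one copy is dense at $C$ and covers $v$. The covered nodes have $\pi$-measure at most $2m$, so $\sum_v\pi(v)\kappa_v\le4mr$.

If $C$ is active and $v\in T$, then at least $j-1$ copies are dense at $C$ and cover $v$. Since $P$ is a contraction,

$$F(v)\le n^{O(1)}\tilde{\mathrm E}[1_T(v)\langle\psi,\psi\rangle]\le n^{O(1)}\tilde{\mathrm E}[1_T(v)\mu_C]\le n^{O(1)}\kappa_v^{j-1}.$$

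On $A$ we have $F>\theta\ge r^{j-1}n^{-O(1)}$, and therefore $\kappa_v\ge rn^{-O(1/j)}$. Thus $\pi(A)\le n^{O(1/j)}m$.

All polynomials involved have polylog degree, which gives the running time. □

From now on, $\alpha$ is a sufficiently large constant times $\log^{2/3}n$.

**LEMMA 3.** *Given a graph, a measure $\pi$ and $m>0$, we can compute in quasi-polynomial time a partition into classes with the properties below. Here $y(v)$ is the weight of the edges joining $v$ to other classes.*

*(a) Each class is a singleton or has measure at most $2m$, and $y(D)\le\alpha\delta(D)$ whenever $\pi(D)\le m$.*

*(b) If $m=\pi(V)/2$, we may replace $2m$ by $3\pi(V)/4$ and $\alpha$ by $O(\sqrt{\log n})$.*

*Proof.* Suppose we have an $(\alpha',M)$-oracle. Start with singletons and call the oracle with the current $y$. If it returns $A$ with $\delta(A)<y(A)/2$, remove $A$ from the existing classes and make it a new class. The weight between classes drops by at least $y(A)/2-\delta(A)>0$. By integrality the process ends after polynomially many calls. At the end, $y(D)\le2\alpha'\delta(D)$ whenever $\pi(D)\le m$.

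With (F3), this proves (b). For (a), first use Theorem 1 with $j=\lceil\log^{2/3}n\rceil$, so that $\log M=O(\log^{1/3}n)$. Then repeat the process with (F3) inside each non-singleton class of measure above $2m$. The second ratio is $O(\sqrt{\log n\log M})=O(\log^{2/3}n)$, and the two bounds add. □

## 4. Decompositions of the graph

To *sever* an edge with label $i\in\{0,1\}$, delete it and add its weight to a penalty $p^i$ at both ends. A *piece* is a node set $A$ with its penalties. For a set $U$, define

$$\operatorname{pen}_A(U)=p^0(A\cap U)+p^1(A\setminus U),\qquad\operatorname{val}_A(U)=\delta_A(U)+\operatorname{pen}_A(U).$$

A *splitting* partitions $V$ into pieces and severs all edges between them. It always satisfies $\delta(U)\le\sum_A\operatorname{val}_A(U)$.

**LEMMA 4.** *Let $H$ be polylog and let $B\ge1$. In quasi-polynomial time we can construct a family of splittings, with quasi-polynomially many distinct pieces, such that:*

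*(a) If $\delta(S)=B$, some splitting has $\delta_A(S)\le B/H$ for every piece and $\sum_A\operatorname{pen}_A(S)=O(\alpha B)$.*

*(b) Given a polynomial-size list of subsets of each piece, we can minimize total value in quasi-polynomial time, over all splittings and all choices of one listed set per piece with total size $k$.*

*Proof.* Guess a tree with $\mathcal T(S)\le LB$ and root it. Working upward, mark and remove a node when its remaining subtree contains edges of the cut $S$ of weight more than $B/H$. At most $H$ nodes are marked. Guess them and their membership in $S$.

Let $F$ consist of the edges whose tree path meets a marked node. Label each such edge by the membership of one marked node on its path. Let $\pi^i(v)$ be the weight at $v$ of the edges of $F$ with label $i$. Each end that disagrees with its label accounts for a different cut tree edge on the path. Hence

$$\pi^0(S)+\pi^1(V\setminus S)\le LB.$$

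Apply Lemma 3(a) to $\pi^0$ with $m=LB$, and sever with label 0. Inside each class do the same for $\pi^1$, with label 1. The penalty of $S$ is at most $2\alpha B$. For $\pi=\pi^0+\pi^1$, each non-singleton class now has measure at most $4LB$.

While a non-singleton class $A$ has $\pi(A)>B/H$, partition it by Lemma 3(b), allowing either label for the severed edges. One of $A\cap S$ and $A\setminus S$ has at most half the measure. So one label adds penalty $O(\sqrt{\log n})\delta_A(S)$. There are $O(\log\log n)$ levels, which add $O(\alpha B)$ in total.

Finally, allow any remaining class to be broken further by severing all its edges in $F$, with label 0. Its new pieces are its marked nodes and its intersections with the components of the tree without the marked nodes. Each contains at most $B/H$ of the cut, and the added penalty is at most $B/H$. At most $H$ classes need this option. This proves (a).

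For each guess, the options form a recursion of depth $O(\log\log n)$, with independent choices in different classes. Dynamic programming over the total size proves (b). □

Order the nodes of a graph and let $V_i$ be the first $i$ nodes. Call the graph *$(h,\beta)$-narrow* if each edge is either declared *light* or has one end designated as its *hub*, and the following holds for every $i$. Among the edges leaving $V_i$, the light ones weigh at most $\beta$, and the others have at most $h$ distinct hubs.

**LEMMA 5.** *Given a graph and an integer $c\ge1$, we can compute in quasi-polynomial time a polynomial-size list of $(O(\log n),c\cdot\mathrm{polylog})$-narrow graphs on the same nodes. Their cut functions satisfy $\delta'\ge\delta$. Every $S$ with $\delta(S)\le c$ has $\delta'(S)=O(\alpha c)$ in one of them.*

*Proof.* We only replace edges by paths whose edges carry the same weight, so $\delta'\ge\delta$.

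*Preparation.* Put $m=Lc$ and guess a tree with $\mathcal T(S)\le m$. The set $S$ cuts no tree edge of capacity above $m$. Contract those edges, routing graph edges through one representative of each contracted group. At the end, the other nodes of a group are placed immediately after its representative, which serves as their hub. This needs only one extra hub at any position.

Take a centroid decomposition of the contracted tree. Let $C_a$ be the component whose centroid is $a$. These sets are nested to depth at most $h=\lfloor\log_2n\rfloor+1$. At most $h$ tree edges leave $C_a$, so $\delta(C_a)\le hm$.

The *level* $a_e$ of an edge $e=uv$ is the centroid of the smallest component containing both ends. It lies on the tree path of $e$. Thus the cut metric $d_S$ belongs to the polytope $\mathcal K$ of pseudometrics $d\le1$ satisfying

$$\sum_ew_ed(e)\le c,\qquad\sum_{e=uv}w_e\big(d(u,a_e)+d(v,a_e)\big)\le m.\tag{7}$$

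*Construction for a given $d\in\mathcal K$.* The *length* of a set of edges means $\sum w_ed(e)$. We maintain a rooted forest, initially without edges, and a set of *live* graph edges joining its roots. Write $\varphi(v)$ for the current root above $v$, and put $\beta_0=2h^4Lm$. Process the centroids $a$ from the bottom upward.

1. Replace each edge $uv$ of level $a$ by the path $u,\varphi(u),\varphi(v),v$. The middle edge becomes live and is called *fresh at $a$*. The two outer edges are set aside.
2. Let $\rho_a$ be the least $\rho\ge0$ such that the edges fresh at $a$ with both ends farther than $\rho$ from $a$ weigh at most $\beta_0$. Choose $r_a\in[\rho_a,h^3\rho_a]$ as explained below. Let $Z_a$ consist of the roots in $C_a$ within distance $r_a$ of $a$. At the top centroid, take all roots.
3. The live edges inside $Z_a$ cease to be live and form a graph $G_a$. Replace each live edge $pq$ with $p\in Z_a$ and $q\notin Z_a$ by $pa$, which is set aside, and a live *spoke* $aq$. Make the nodes of $Z_a\setminus\{a\}$ children of $a$.

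Let $A_a$ be the live length in $C_a$ after step 1. For a trial radius $r$, let $I(r)$ be the length of $G_a$, and let $X(r)$ be the length of the edges $pa$ in step 3. We claim that $r_a$ can be chosen with

$$X(r_a)\le I(r_a)/2+A_a/h.\tag{8}$$

If $\rho_a=0$, or at the top centroid, then $X=0$. Otherwise integrate against $r^{-4/3}dr$ over $[\rho_a,R]$, where $R=h^3\rho_a$. Consider a live edge $e$ whose ends have distances $s\le s'$ from $a$. It contributes nothing to $X$ if $s'\le\rho_a$. Otherwise its contribution to the integral of $X$ is at most

$$\tfrac32w_ed(e)\min(s',R)^{-1/3}.$$

If $\rho_a<s'\le R$, its contribution to the integral of $I/2$ is $\frac32w_ed(e)(s'^{-1/3}-R^{-1/3})$. So the integral of $X-I/2$ is at most $\frac32A_aR^{-1/3}$. The interval has measure $3(h-1)R^{-1/3}$, which proves (8).

*Total length.* Let $\ell_0$ be the total length of the outer edges in step 1. By (7) and the definition of $\rho_a$, we have $\beta_0\sum_a\rho_a\le m+\ell_0$. The displacement from $u$ to $\varphi(u)$ is at most a sum of radii $r_b$, over components $C_b$ that the original edge leaves. Therefore

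$$\ell_0\le hm\cdot h^3\sum_b\rho_b\le\frac{m+\ell_0}{2L},$$

and $\ell_0\le c$. The fresh edges thus have total length at most $2c$.

Step 3 changes the live length by at most $X-I\le A_a/h-I/2$. Induction on the depth shows that $A_a$ is at most $e$ times the fresh length created within $C_a$. Hence $\sum_aA_a/h\le2ec$. The live length starts and ends at zero, so $\sum_aI(r_a)=O(c)$. By (8), also $\sum_aX(r_a)=O(c)$.

Let $G^\circ$ be the resulting graph. Let $\pi_a(v)$ be the weight at $v$ of those edges of $G_a$ that were fresh at $a$. We have shown that the linear function

$$f(d')=\sum_{e\in G^\circ}w_ed'(e)+\frac1L\sum_a\sum_v\pi_a(v)d'(v,a)$$

satisfies $f(d)\le C_3c$ for an absolute constant $C_3$.

*Passing to $S$.* Project $d$ onto $\mathcal K\cap\{f\ge C_3c+1\}$ and repeat the construction, stopping if this set is empty. If $f(d_S)>C_3c+1$, the squared distance to $d_S$ drops by an inverse polynomial. So one of the first polynomially many constructions has $f(d_S)=O(c)$. Guess it.

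The nodes of $Z_a$ separated from $a$ by $S$ now have $\pi_a$-measure $O(m)$. Apply Lemma 3(a) to each $G_a$ with this bound, and reroute all edges between its classes through $a$. The graphs $G_a$ are edge-disjoint parts of $G^\circ$. The final graph therefore has $\delta'(S)\le(1+\alpha)f(d_S)=O(\alpha c)$.

*Narrowness.* Order the nodes by a preorder of the forest. Sort siblings first by class, and within a class by a fixed preorder of the centroid decomposition. Consider the position just after a node $z$. At most $h$ nodes $b$ have $z\in C_b$, and they include all forest ancestors of $z$.

Every edge joins a node to an ancestor, or joins two siblings in one class. An edge of the first kind has the ancestor as its hub. If it crosses our position, that hub is $z$ or an ancestor of $z$.

Consider a crossing edge $pq$ between children of $a$. Then $z$ lies in the forest subtree of a child $z'$ of $a$ that lies between $p$ and $q$, in their class. There are three cases.

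- The edge was fresh at $a$. Declare it light. Such edges weigh $O(m)$ for each of the at most $h$ choices of $a$.
- It was fresh at a lower centroid $b$ and survived step 3 there. Declare it light. Since $p,q\in C_b$ and $C_b$ is an interval of the centroid preorder, we have $z\in C_{z'}\subset C_b$. Such edges weigh at most $\beta_0$ for each $b$.
- It is a spoke of a lower centroid $b$. Let $b$ be its hub. As in the previous case, $z\in C_b$.

This gives at most $h$ hubs and light weight $O(h\beta_0)$. □

## 5. Sets of exact average size

For a set $\Sigma$ of integers, $l\Sigma$ denotes its $l$-fold sumset. Put $r=\lceil3\log_2n\rceil$ and $\epsilon=1/(4(r+2))$.

**LEMMA 6.** *Let $\Sigma\subset[-4n,4n]$ be a set of integers with $0\in\Sigma=-\Sigma$. There is a map $\Lambda$ from $\Sigma$ into a normed space of dimension at most $r$, with $\|\Lambda(g)\|\le\epsilon$, such that:*

*(a) If at most six elements $g_i$ sum to zero, then $\sum\Lambda(g_i)=0$.*

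*(b) If any number of elements satisfy $|\sum g_i|\le n^2$ and $\|\sum\Lambda(g_i)\|\le1/4$, then $\sum g_i\in l\Sigma$ for some $l=O(\log^3n)$.*

*Proof.* Let $M=2^r$, and write $\{z\}\in(-1/2,1/2]$ for the residue of $z$ modulo one. Let $\Theta$ consist of the $\theta\in M^{-1}\mathbb Z/\mathbb Z$ with $|\{\theta g\}|\le\epsilon$ for all $g\in\Sigma$. Define $\Lambda(g)=(\{\theta g\})_{\theta\in\Theta}$, with the maximum norm. Part (a) follows from $6\epsilon<1$.

Suppose the matrix $(\{\theta g\})$ had $r+1$ linearly independent rows. Their subset sums would be distinct, with entries of absolute value below $1/2$. The corresponding sums of the $\theta$'s would then be $2^{r+1}$ distinct elements of a group of order $M$. So the rank is at most $r$.

For (b), work modulo $M$. Some $l_0=O(r/\epsilon)$ satisfies $|(l_0+1)\Sigma|\le(1+\epsilon)|l_0\Sigma|$. Let $\chi$ be the uniform distribution on $l_0\Sigma$. Translation by $g\in\Sigma$ changes it by at most $2\epsilon$ in $\ell_1$. Hence

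$$4|\{\theta g\}|\,|\hat\chi(\theta)|\le2\epsilon,$$

so $|\hat\chi(\theta)|\le1/2$ outside $\Theta$.

Put $z=\sum g_i$. By hypothesis, $\cos(2\pi\theta z)\ge0$ on $\Theta$. A sum of $r$ differences of independent samples from $\chi$ equals $z$ modulo $M$ with probability

$$\frac1M\sum_\theta|\hat\chi(\theta)|^{2r}\cos(2\pi\theta z)\ge\frac1M(1-M4^{-r})>0.$$

Thus $z$ is congruent to an element of $2rl_0\Sigma$. Both have absolute value below $M/2$, so they are equal. □

**LEMMA 7.** *There is an integer $q=\mathrm{polylog}$ with the following property. For any piece $A$, we can compute in quasi-polynomial time a polynomial-size list of subsets such that, for every $S\subset A$:*

*(a) some listed set of size $|S|$ has value at most $L\delta_A(S)+\operatorname{pen}_A(S)$;*

*(b) some $q$ listed sets, with repetition allowed, have average size exactly $|S|$ and average value $O(\alpha\delta_A(S)+\operatorname{pen}_A(S))$.*

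*Proof.* For each tree of (F1) and each size, list a set minimizing tree cost plus penalty. Dynamic programming finds these sets. This gives (a), and also (b) when $\delta_A(S)=0$.

Otherwise guess $a=|S|$, $\delta_A(S)$, and a good $(h,\beta)$-narrow graph from Lemma 5, where $h\ge2$. Let $f$ be its cut function plus $\operatorname{pen}_A$. Guess

$$c=f(S)=O(\alpha\delta_A(S)+\operatorname{pen}_A(S)).$$

We have $\operatorname{val}_A\le f$ and $\beta\le c\cdot\mathrm{polylog}$. Let $n'=|A|$, and let $P_i$ be the set of hubs of the edges leaving $V_i$.

We use two elementary bounds. First, a Boolean combination $U$ of $U_1,\dots,U_l$ with $\bigcap U_i\subset U\subset\bigcup U_i$ satisfies

$$f(U)\le\sum_if(U_i).\tag{9}$$

Second, if $U$ and $U'$ agree on $P_i$, their splice satisfies

$$f\big((U\cap V_i)\cup(U'\setminus V_i)\big)\le f(U)+f(U')+\beta.\tag{10}$$

*The list.* Guess a tree of (F1) for the narrow graph that is good for $S$. Consider the sets of size $a$ whose tree cost plus penalty is at most $Lc$. They include $S$, and linear functions can be optimized over them by dynamic programming. Over their convex hull, minimize

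$$\sum_{uv}w'_{uv}|x_u-x_v|+\sum_v\big(p^0(v)x_v+p^1(v)(1-x_v)\big),$$

where $w'$ denotes the weights of the narrow graph. This takes polynomial time and expresses a minimizer $x$ as a rational convex combination of an explicit family $\mathcal E$ of these sets (Grötschel et al., 1988). For uniform $\tau\in[0,1)$, the level set $R=\{x>\tau\}$ has $\mathrm Ef(R)\le c$.

Let $\mathcal L$ be the closure of $\mathcal E$ under union and intersection. Write the convex combination as a multiset, and repeatedly replace two incomparable sets by their union and intersection. The sum of squared sizes increases, so we reach a chain with mean $x$. This chain is the distribution of the level sets. In particular, they belong to $\mathcal L$.

Let $R\in\mathcal L$. Each $u\in R$ lies in some member of $\mathcal E$, and each $v\notin R$ is omitted by some member. For each such pair, some $U_{uv}\in\mathcal E$ contains $u$ and omits $v$. Therefore

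$$Z_i(R)=\bigcup_{u\in P_i\cap R}\ \bigcap_{v\in P_i\setminus R}U_{uv}$$

agrees with $R$ on $P_i$ and is built from at most $h^2$ members. If one index set is empty, use a single union or intersection. If both are empty, use a fixed member of $\mathcal E$; this applies to $i=0$ and $i=n'$.

For an interval of positions $I=(i,l]$, let $R^I$ agree with $Z_i(R)$ before $I$, with $R$ on $I$, and with $Z_l(R)$ after $I$. We list $R^I$ for every level set and every interval. The rest of the proof is analysis only.

Charge each cut edge of $R$ to one end, choosing the non-hub end when there is a hub. Charge each penalty to its node. Let $f_I(R)$ be the charge on $I$. An edge with a hub is cut by $R^I$ exactly when it is cut by the set used at its other end. Hence

$$f(R^I)\le f_I(R)+2h^2Lc+2\beta.\tag{11}$$

For the whole interval, $R^I=R$ and $f(R)=f_I(R)$.

*Correctable errors.* Put $s=4h^2$ and $c_1=2sLc+\beta$. Let $\Gamma$ be the set of integers $g$ for which both $a+g$ and $a-g$ are sizes of sets with $f\le c_1$. Apply Lemma 6 to $\Sigma=(8s\Gamma)\cap[-4n,4n]$.

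Suppose $f(U)\le sLc+\beta$ and $\bigcap U_i\subset U\subset\bigcup U_i$ for some $U_1,\dots,U_s\in\mathcal E$. We claim that

$$|U|-a\in2s\Gamma.\tag{12}$$

Partition $U\setminus U_1$ into the sets $D_i=(U\cap U_i)\setminus\bigcup_{l<i}U_l$, for $i\ge2$. The sets $U_1\cup D_i$ and $U_i\setminus D_i$ have sizes $a\pm|D_i|$, and by (9) they have $f\le c_1$. So $|D_i|\in\Gamma$. The same argument applies to $U_1\setminus U$, partitioned by the first $U_i$ that omits a node. This proves (12).

Now let $Z,Z'$ each be built by unions and intersections from at most $2h^2$ members of $\mathcal E$, and suppose they agree on $P_i$. By (10), we may apply (12) to their splice, as well as to $Z'$. Subtracting gives

$$|Z\cap V_i|-|Z'\cap V_i|\in4s\Gamma.\tag{13}$$

Define $\gamma_i(R)=|R\cap V_i|-|Z_i(R)\cap V_i|$. Choose $Z$, built as above from at most $2h^2$ members, that agrees with $R$ on $P_{i-1}$, on $P_i$ and at the $i$th node. Apply (13) to $Z,Z_i(R)$ and to $Z,Z_{i-1}(R)$. This shows that $\gamma_i(R)-\gamma_{i-1}(R)\in\Sigma$. We may therefore define

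$$\Phi_I(R)=\sum_{i\in I}\Lambda\big(\gamma_i(R)-\gamma_{i-1}(R)\big).$$

Write $\Phi$ when $I$ is the whole interval.

*The mean of $\Phi$ is zero.* If $R\in\mathcal E$, then every $\gamma_i(R)$ lies in $\Sigma$ by (13), and $\gamma_0=\gamma_{n'}=0$. By Lemma 6(a), the sum telescopes to $\Phi(R)=0$.

For $R,R'\in\mathcal L$, put

$$\eta_i=\gamma_i(R)+\gamma_i(R')-\gamma_i(R\cup R')-\gamma_i(R\cap R').$$

The terms counting nodes of $R$ and $R'$ cancel. Use (13) to compare $Z_i(R\cup R')$ with $Z_i(R)\cup Z_i(R')$, and likewise for intersections. This gives $\eta_i\in\Sigma$. Also $\eta_0=\eta_{n'}=0$. Lemma 6(a) now yields

$$\Phi(R)+\Phi(R')-\Phi(R\cup R')-\Phi(R\cap R')=\sum_i\big(\Lambda(\eta_i)-\Lambda(\eta_{i-1})\big)=0.$$

Thus the replacements that produced the chain preserve the mean of $\Phi$. For the random level set, $\mathrm E\Phi(R)=0$.

*Selecting the sets.* Let $q_0$ be a polylog integer. Give each pair (level set, whole interval) weight $q_0$ times its probability. Associate with $(R,I)$ the vector $(\Phi_I(R),f_I(R),1)$, which lies in dimension at most $r+2$. Repeat the following $\lceil\log_2n\rceil+1$ times.

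1. By Carathéodory's theorem, reduce to at most $r+2$ pairs with non-negative weights and the same weighted vector sum.
2. Select each pair as many times as the integer part of its weight, and keep the fractional part.
3. Replace each non-singleton interval by its two halves, both with the remaining weight.

Only singleton intervals remain, with total weight below $r+2$. Discard them. Their weighted $\Phi$-sum has norm at most $(r+2)\epsilon=1/4$. Since $\Phi_I$ and $f_I$ are additive in $I$, the selected pairs satisfy

$$\Big\|\sum\Phi_I(R)\Big\|\le\frac14,\qquad\sum f_I(R)\le q_0c.$$

The first round selects between $q_0-r-2$ and $q_0$ pairs. The later rounds select $O(\log^2n)$ in total.

For $I=(i,l]$ we have

$$|R^I|-a=\gamma_l(R)-\gamma_i(R)+\big(|Z_l(R)|-a\big).$$

The last term is zero for the whole interval, and otherwise lies in $\Sigma$ by (12). By Lemma 6(b), the total excess $\sum(|R^I|-a)$ is a sum of $O(s\log^3n)$ elements of $\Gamma$. For each such element $g$, add a listed set of size $a-g$. By (a), its value is at most $Lc_1$. The average size is now exactly $a$.

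The number of sets selected after the first round, including these corrections, is at most a polylog $q_1$ independent of $q_0$. Add listed sets of size $a$, each of value at most $Lc$, until there are exactly $q=q_0+q_1$ sets. By (11), the total value is at most $q_0c+c\cdot\mathrm{polylog}$, where the second term is independent of $q_0$. A sufficiently large polylog $q_0$ makes the total at most $2qc$. □

## 6. Approximation of (GBP)

Put $\ell=q\lceil\log_2(2n+1)\rceil$ and $H_0=2\ell^2q$. The algorithm is as follows.

**1. Splitting.** Guess $B=w_*$ and apply Lemma 4 with $H=LH_0$.

**2. Listing.** For every piece, compute the list of Lemma 7.

**3. Combining.** Use Lemma 4(b) to choose a splitting and listed sets of total size $k$ and minimum total value. Output their union.

**LEMMA 8.** *Let $S\subset V$ and fix a splitting. Suppose that each piece $A$ has subsets $U_{A,1},\dots,U_{A,q}$ of average size $|S\cap A|$ and average value $v_A$. Then we can choose one of these subsets in all but fewer than $H_0$ pieces so that, over the chosen pieces, the total size is $\sum|S\cap A|$ and the total value is at most $\sum v_A$.*

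*Proof.* Let $z_A=(|U_{A,i}|-|S\cap A|)_{i\le q}$. Its coordinates sum to zero. The pieces are disjoint, so any sum of the $z_A$ over distinct pieces lies in $[-n,n]^q$.

Take any $H_0$ untreated pieces. Among their $\ell$-element subfamilies, at least

$$\binom{H_0}{\ell}2^{-\ell}\ge(\ell q)^\ell>\ell!\,(q-1)^\ell$$

have the same vector sum. The sunflower lemma (Erdős and Rado, 1960) states that more than $\ell!(q-1)^\ell$ sets of size $\ell$ include $q$ with a common pairwise intersection. Removing that intersection leaves $q$ disjoint non-empty families with the same vector sum $z$.

Choose a shift $u$, and use index $i+u$ modulo $q$ throughout the $i$th family. The total size error is the sum of the coordinates of $z$, which is zero. Averaged over $u$, the total value is the sum of the $v_A$ over these families. Take the best shift, and repeat while $H_0$ untreated pieces remain. □

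**THEOREM 2.** *There is a randomized algorithm, running in time $\exp((\log n)^{O(1)})$ times a polynomial in the input length, with the following guarantee. Given a graph with non-negative edge weights and an integer $0\le k\le n$, it returns with high probability a set $U$ with $|U|=k$ and*

$$\delta(U)\le O(\log^{2/3}n)\cdot w_*.$$

*In particular, this holds for MIN-BISECTION.*

*Proof.* Let $S$ be optimal, and take the splitting of Lemma 4(a). Apply Lemma 8 to the sets of Lemma 7(b). In the remaining pieces use the sets of Lemma 7(a). The total size is exactly $k$. The total value is at most

$$\sum_AO\big(\alpha\delta_A(S)+\operatorname{pen}_A(S)\big)+H_0\cdot L\cdot\frac BH=O(\alpha B).$$

Step 3 finds a choice that is at least as good, and its value bounds the cut weight of the output. There are quasi-polynomially many pieces, each processed in quasi-polynomial time. □

## References

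Anand, A., Kipouridis, E. and Węgrzycki, K. (2026), Counting over unbreakable decompositions: a single-exponential parameterized algorithm for minimum bisection. arXiv:2611.08202.

Anand, A., Lee, E., Li, J. and Saranurak, T. (2024), Approximating small sparse cuts. arXiv:2403.08983.

Arora, S., Barak, B. and Steurer, D. (2015), Subexponential algorithms for unique games and related problems. *Journal of the ACM* 62(5).

Arora, S., Rao, S. and Vazirani, U. (2009), Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM* 56(2).

Bansal, N., Feige, U., Krauthgamer, R., Makarychev, K., Nagarajan, V., Naor, J. and Schwartz, R. (2014), Min-max graph partitioning and small set expansion. *SIAM Journal on Computing* 43, 872–904. Theorem numbering follows arXiv:1110.4319.

Bartal, Y. (1996), Probabilistic approximation of metric spaces and its algorithmic applications. *37th FOCS*, 184–193.

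Carr, R., Fleischer, L., Leung, V. and Phillips, C. (2000), Strengthening integrality gaps for capacitated network design and covering problems. *11th SODA*, 106–115.

Eisenbrand, F. and Shmonin, G. (2006), Carathéodory bounds for integer cones. *Operations Research Letters* 34, 564–568.

Erdős, P. and Rado, R. (1960), Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35, 85–90.

Feige, U. and Krauthgamer, R. (2002), A polylogarithmic approximation of the minimum bisection. *SIAM Journal on Computing* 31, 1090–1118.

Grötschel, M., Lovász, L. and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*. Springer.

Kwok, T.C. and Lau, L.C. (2012), Finding small sparse cuts locally by random walk. arXiv:1204.4666.

Lasserre, J.B. (2001), Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization* 11, 796–817.

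Leighton, T. and Rao, S. (1999), Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46, 787–832.

Räcke, H. (2008), Optimal hierarchical decompositions for congestion minimization in networks. *40th STOC*, 255–264.

Tao, T. and Vu, V. (2006), *Additive Combinatorics*. Cambridge University Press.

Williamson, D.P. and Shmoys, D.B. (2011), *The Design of Approximation Algorithms*. Cambridge University Press.

Ye, Y. and Zhang, J. (2003), Approximation of Dense-$n/2$-Subgraph and the complement of Min-Bisection. *Journal of Global Optimization* 25, 55–73.
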